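\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\FP}{\mathcal{FP}}

\begin{document}

\title{A Short Proof of the Escape Zone Criterion\\ for Minimizing Polynomials by Heat Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backward flow algorithm convexifies a polynomial by heat evolution and then traces the minimizer back to time zero along the Yuille--Poggio equation. A theorem of Q.~Wang says that it arrives at a global minimizer if and only if that minimizer lies in the escape zone. The original argument rests on a geometric description of the whole confinement zone by the second and third fingerprints. We give a short proof of both implications that needs no such description. It follows the complex critical points in time and uses one classical fact about their collisions, which we also prove. Degenerate minimizers and collisions of every multiplicity are covered.
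\end{abstract}

\noindent\textbf{Keywords} polynomial optimization $\cdot$ heat equation $\cdot$ Yuille--Poggio flow $\cdot$ escape zone $\cdot$ Hermite polynomials

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 35K05 $\cdot$ 26C10

\section{Background and Motivations}

Many methods for the global minimization of a polynomial pass through a convex problem (cf.\ \cite{Las}). Trajectory methods deform the polynomial until it is convex, and then follow the minimizer while the deformation is undone. In 2014, J.~Zhu, S.~Zhao and G.~Liu \cite{ZZL} proposed a backward differential flow of this kind. In 2015, O.~Ar{\i}kan, R.S.~Burachik and C.Y.~Kaya \cite{ABK1} showed that it can fail already in degree four. Their own method \cite{ABK}, based on Steklov regularization, succeeds for quartics but not always in higher degree.

In 2023, Q.~Wang \cite{Wang} studied the deformation given by the heat equation
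\begin{equation}\label{heat}
p_t=\tfrac12\,p_{xx},\qquad p(x,0)=p(x),
\end{equation}
where subscripts denote partial derivatives. The critical points then move by the trajectory equation of A.L.~Yuille and T.~Poggio \cite{YP}. Wang divided the real line into a \emph{confinement zone}, whose trajectories meet other trajectories, and an \emph{escape zone}, whose trajectories do not. The main result, \cite[Theorem 3.3]{Wang}, is that the backward flow reaches a global minimizer exactly when it lies in the escape zone. In 2026, H.~Jo \cite{Jo} gave local continuation results for minimizing branches of general functions under heat evolution; these do not concern the two zones.

The argument in \cite{Wang}, the only one we know, first represents the confinement zone as a union of intervals. For this it counts the common zeros of $p_{xx}$ and $p_{xxx}$, takes monotone limits of pairs of trajectories along the curves $p_{xx}=0$, and appeals to a density argument whose topological details are omitted. Necessity is deduced from this picture, and sufficiency is left implicit.

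We work only with the zeros of $p_x$, but we keep the complex ones. Each zero is then a continuous function for all time, so no trajectory has to be constructed or extended. It remains to decide when a zero is real, and one local lemma does that.

This lemma is not new. The description of multiple zeros by Hermite polynomials goes back to C.~Sturm \cite{Sturm} (see also \cite{Ang,Gal}), and our proof is the polynomial case of the rescaling argument in \cite[Proposition 3.1]{Polymath}. The consequence that Gaussian filtering creates no real zeros is also a basic principle of scale space theory \cite{YP}. Our notation is listed in Table~\ref{list}.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}
\hline
Notation & Meaning & Reference\\
\hline
$p(x,t)$ & heat evolution of $p(x)$ & \eqref{evolution}\\
$z_j(t)$ & branches of complex zeros of $p_x(\cdot,t)$ & Subsection \ref{sec:collision}\\
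$\FP_1$ & fingerprint of real critical points & Subsection \ref{sec:fp}\\
$\Omega$, $\Omega^c$ & confinement zone, escape zone & Definition \ref{def:zone}\\
\hline
\end{tabular}
\caption{Notation}\label{list}
\end{table}

The contribution of this paper is the short and complete proof of Wang's criterion, Theorem~\ref{main}. It depends only on Lemmas~\ref{local} and~\ref{global}. The case studies and the appendix illustrate the statement and play no part in the proof.

\section{Heat evolution and convexification}

\subsection{Heat evolution of a polynomial}

Throughout, $p$ is a real polynomial of even degree $n\ge2$ with positive leading coefficient. With $D=d/dx$, its heat evolution is the finite sum
\begin{equation}\label{evolution}
p(\cdot,t)=e^{tD^2/2}p=\sum_{k\ge0}\frac{t^k}{2^kk!}\,p^{(2k)},\qquad t\in\R .
\end{equation}
The operators $e^{tD^2/2}$ form a group, commute with $D$, and preserve leading terms. For $t>0$ they act by convolution with the Gaussian filter $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. The following result of \cite{Wang} guarantees that the algorithm has a starting point.

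\begin{theorem}
The polynomial $p(\cdot,t)$ is convex for all large $t$.
\end{theorem}

\begin{proof}
As $t\to\infty$, the polynomial $t^{1-n/2}p_{xx}(\sqrt t\,y,t)$ in $y$ keeps its leading term and converges to a positive multiple of $y^{n-2}*g_1$. This limit is positive on $\R$. By continuity of zeros, $p_{xx}(\cdot,t)$ has no real zero for large $t$, and so it is positive.
\end{proof}

\subsection{Collision principle}\label{sec:collision}

If the coefficients of a monic polynomial depend continuously on one real parameter, then its complex zeros, counted with multiplicity, can be listed by continuous functions of that parameter \cite[Chapter II, Theorem 5.2]{Kato}. We fix such a list
\[
z_1,\dots,z_{n-1}:\R\to\mathbb C
\]
for the zeros of $p_x(\cdot,t)$, and call these functions the \emph{branches}.

We also use the Hermite polynomials $H_k(y)=e^{-D^2/2}y^k$. Rodrigues' formula $H_ke^{-y^2/2}=(-D)^ke^{-y^2/2}$ and Rolle's theorem show that $H_k$ has $k$ distinct real zeros.

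\begin{lemma}[Collision principle]\label{local}
Let $a$ be a real zero of $p_x(\cdot,s)$ of multiplicity $m\ge1$. For $t\ne s$ close enough to $s$, the $m$ branches with $z_j(s)=a$ are simple zeros of $p_x(\cdot,t)$. If $t<s$, all of them are real. If $t>s$, exactly one is real when $m$ is odd, and none when $m$ is even.
\end{lemma}

\begin{proof}
Write $p_x(x,s)=\sum_{k\ge m}a_k(x-a)^k$ and $t=s-\varepsilon^2$, where $\varepsilon$ is real for $t<s$ and purely imaginary for $t>s$. Applying $e^{-\varepsilon^2D^2/2}$ gives
\[
\varepsilon^{-m}p_x(a+\varepsilon y,t)=\sum_{k\ge m}a_k\varepsilon^{k-m}H_k(y)\longrightarrow a_mH_m(y)\qquad(\varepsilon\to0),
\]
locally uniformly in $y\in\mathbb C$. Let $\xi_1<\dots<\xi_m$ be the zeros of $H_m$. By Hurwitz's theorem, $p_x(\cdot,t)$ has $m$ simple zeros
\[
a+\varepsilon\,(\xi_i+o(1)),\qquad i=1,\dots,m.
\]
The other branches stay away from $a$, so these are the values of our $m$ branches, and the non-real ones among them form conjugate pairs. If $t<s$, their real parts are distinct, so all are real. If $t>s$, those with $\xi_i\neq0$ are non-real. The number of real ones is then at most one, and it has the parity of $m$.
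\end{proof}

\section{Global minimizer and the fingerprint of critical points}

\subsection{The fingerprint and Yuille--Poggio curves}\label{sec:fp}

The first fingerprint of $p$ is $\FP_1=\{(x,t)\in\R\times[0,\infty):p_x(x,t)=0\}$. Call a point $(x,t)$ \emph{singular} if $p_{xx}(x,t)=0$. Whenever a branch is a real simple zero, the implicit function theorem and \eqref{heat} show that it satisfies the \emph{Yuille--Poggio equation}
\begin{equation}\label{YP}
\frac{dx}{dt}=-\frac{p_{xxx}(x,t)}{2\,p_{xx}(x,t)} .
\end{equation}
Saying that \eqref{YP} holds at a point always includes that the point is not singular.

\begin{definition}\label{def:curve}
A \emph{Yuille--Poggio curve from} $h\in\R$, or simply a \emph{curve}, is a continuous function $x:[0,T]\to\R$ with $x(0)=h$ that satisfies \eqref{YP} at all but finitely many times. Two curves \emph{meet} if they take the same value at the same time.
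\end{definition}

Thus a curve may contain singular points. This is implicit in \cite{Wang}; see Remark~\ref{conventions}. Equation \eqref{YP} says that $\frac{d}{dt}p_x(x(t),t)=0$, so along every curve from $h$,
\begin{equation}\label{level}
p_x(x(t),t)=p'(h).
\end{equation}

\begin{lemma}\label{global}
\begin{enumerate}
\item[(a)] A branch that is real at a time $s>0$ is real on $[0,s]$, and is a curve there.
\item[(b)] Two curves from the same critical point of $p$ agree wherever both are defined.
\item[(c)] If two curves from different points meet, their first meeting point is singular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the least $r\ge0$ such that the branch is real on $[r,s]$. By Lemma~\ref{local} it is real just before $r$, so $r=0$. By the same lemma, the times in $[0,s]$ at which it is a multiple zero have no accumulation point. Hence they are finite in number, and \eqref{YP} holds at all other times.

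(b) By \eqref{level}, both curves consist of real zeros of $p_x$. Take the largest $r$ such that they agree on $[0,r]$. By Lemma~\ref{local}, just after $r$ there is at most one real zero near their common value. If both were defined beyond $r$, they would therefore agree beyond $r$.

(c) By \eqref{level}, $p_x$ has the same constant value on both curves. Before they meet, Rolle's theorem gives a zero of $p_{xx}(\cdot,t)$ between them. Let $t$ tend to the first meeting time.
\end{proof}

\subsection{The escape zone criterion}

\begin{definition}[\cite{Wang}]\label{def:zone}
A point $h\in\R$ is in the \emph{confinement zone} $\Omega$ if a curve from $h$ meets a curve from some $h'\ne h$. The complement $\Omega^c$ is the \emph{escape zone}.
\end{definition}

Let $t_0\ge0$ be any time at which $p(\cdot,t_0)$ is convex. This polynomial has exactly one real critical point, its global minimizer $x_0$. The algorithm integrates \eqref{YP} backward from $(x_0,t_0)$. Accordingly, $x^*$ \emph{can be inversely evolved from} $x_0$ if there is a continuous $\gamma:[0,t_0]\to\R$ that satisfies \eqref{YP} at every $t\in(0,t_0]$, with $\gamma(t_0)=x_0$ and $\gamma(0)=x^*$.

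\begin{theorem}[{\cite[Theorem 3.3]{Wang}}]\label{main}
Let $p$ be a real polynomial of even degree $n\ge2$ with positive leading coefficient, and let $p(\cdot,t_0)$ be convex with minimizer $x_0$. A global minimizer $x^*$ of $p$ can be inversely evolved from $x_0$ if and only if $x^*\in\Omega^c$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that $\gamma$ exists and that $x^*\in\Omega$. By Lemma~\ref{global}(c), some curve from $x^*$ contains a singular point at a time $s>0$. If $s\le t_0$, this point lies on $\gamma$ by Lemma~\ref{global}(b), which is impossible. If $s>t_0$, there is no singular point at time $s$, because $p_{xx}(\cdot,s)=p_{xx}(\cdot,t_0)*g_{s-t_0}>0$.

\emph{Sufficiency.} Let $x^*\in\Omega^c$. As a minimizer, $x^*$ is a zero of $p'$ of odd multiplicity. By Lemma~\ref{local}, there is a branch $z$ with $z(0)=x^*$ for which
\[
I=\{t>0:\ z(t)\in\R\}
\]
is nonempty. This set is closed in $(0,\infty)$.

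We claim that $z(s)$ is a simple zero for every $s\in I$. Otherwise a second branch $w$ has $w(s)=z(s)$. By Lemma~\ref{global}(a), $z$ and $w$ are curves on $[0,s]$. They meet and $x^*\in\Omega^c$, so $w(0)=x^*$. Lemma~\ref{global}(b) now gives $w=z$ on $[0,s]$. But by Lemma~\ref{local} they differ just before $s$. This proves the claim.

Lemma~\ref{local} with $m=1$ now shows that $I$ is open, so $I=(0,\infty)$. Thus $z(t)$ is a real simple zero, and satisfies \eqref{YP}, at every $t>0$. Since $x_0$ is the only real zero of $p_x(\cdot,t_0)$, we have $z(t_0)=x_0$. Take $\gamma=z|_{[0,t_0]}$.
\end{proof}

\begin{remark}
The proof uses only that $p'$ changes sign at $x^*$. The criterion therefore holds for every local minimizer, degenerate or not.
\end{remark}

\section{Case study of quartic polynomials}

After a translation and a normalization, a quartic is $p(x)=x^4+bx^2+cx$, and
\[
p_x(x,t)=4x^3+(2b+12t)x+c .
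\]
Let $c\ne0$ and let $x^*$ be a global minimizer. Then $x^*\ne0$, and $p(x^*)\le p(-x^*)$ gives $cx^*<0$. Since $p_x(0,t)=c$, a curve from $x^*$ never reaches $x=0$, by \eqref{level}. Along it, $p_{xx}=8x^2-c/x>0$. Hence $x^*\in\Omega^c$ by Lemma~\ref{global}(c), and the algorithm succeeds, as shown in \cite{Wang}.

Let $c=0$. If $b\ge0$, the algorithm follows $x\equiv0$ to the minimizer. If $b<0$, the curves $x=\pm\sqrt{-(b+6t)/2}$ from the two global minimizers meet at $(0,-b/6)$, so both minimizers lie in $\Omega$. The backward trajectory descends along $x=0$ and breaks down at that singular point.

\begin{remark}\label{conventions}
The last case explains our treatment of singular points, which \cite{Wang} does not spell out. The backward trajectory must avoid them for $t>0$, since otherwise it could reach these two confined minimizers. Yuille--Poggio curves, on the other hand, must be allowed to pass through them. Indeed, by \cite[Theorem 3.1]{Wang} the curves from the critical points cover $\FP_1$, and here they can reach the half-line $x=0$, $t>-b/6$ only through $(0,-b/6)$. Appendix~\ref{app} shows that the criterion would be false if curves were stopped at singular points.
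\end{remark}

\section{Case study of sixth degree polynomials}

Numerical examples of failure in degree six appear in \cite{Wang}. The following one can be checked by hand.

\begin{example}
Let
\[
p(x)=x(x-1)(x^2-2)^2+x^3=x^6-x^5-4x^4+5x^3+4x^2-4x .
\]
The first form gives $p\ge-1$ on $[0,1]$, $p\ge0$ on $[1,\infty)$, and $p(-\sqrt2)=-2\sqrt2$. So every global minimizer is negative. By \eqref{evolution},
\[
p_x(0,t)=-4+15t-15t^2\le-\tfrac14 .
\]
Hence $x_0>0$, and by \eqref{level} no curve from a critical point crosses $x=0$. No global minimizer can be inversely evolved from $x_0$, and Theorem~\ref{main} places every global minimizer in $\Omega$.
\end{example}

\section{Conclusion}

Under heat evolution, a real branch of critical points has been real at all earlier times, and two curves of critical points that start together never separate. A branch from the escape zone therefore suffers no collision. It stays real and simple, and becomes the minimizer of the convexified polynomial. Wang's criterion thus needs no information about the shape of the confinement zone.

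\appendix
\section{Why curves are continued through singular points}\label{app}

Suppose that each curve were stopped at its first singular point with $t>0$. We show that sufficiency in Theorem~\ref{main} would then fail.

The polynomial $q_0=x(x^2-1)^3(x^2-4)$ is positive on $(0,1)$ and negative on $(1,2)$. There is an even polynomial $R>0$ such that $q=q_0R$ satisfies
\begin{equation}\label{ineq}
\int_0^2q\,dx>0,\qquad \int_{\R}x\,q\,g_1\,dx<0 .
\end{equation}
To see this, take an even continuous $f\ge0$ which on $[0,\infty)$ consists of two bumps: a fixed one in $(1,2)$ with $\int q_0f=-1$, and one in $(0,\delta)$ with $\int q_0f=2$. For small $\delta$, the function $q_0f$ satisfies \eqref{ineq}. Polynomials are dense in $L^2((1+x^2)^5g_1\,dx)$. So we may take $R=S^2+\eta$, where $S$ is an even polynomial close to $\sqrt f$ in this space and $\eta>0$ is small.

Let $P'=q$. Then $P$ is even, $P''(0)>0$, and $0$ is its only global minimizer by \eqref{ineq}. For small $s>0$ the same holds for $p=P(\cdot,-s)$, and $p_{xx}(0,t)>0$ on $[0,s]$. Integration by parts and \eqref{ineq} give $p_{xx}(0,s+1)<0$. So $t_0>s+1$, and the curve $x\equiv0$ has its first singular point at a time $\tau\in(s,s+1)$. By Lemma~\ref{global}(b), $0$ cannot be inversely evolved from $x_0$.

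Count the real zeros of $p_x(\cdot,t)$ with multiplicity. By Lemmas~\ref{local} and~\ref{global}(a), the count is five just after $s$, never increases, and drops by at least two at each multiple real zero. It is at least three at time $s+1$, when $0$ is a local maximizer. So the only collision during $(s,\tau]$ is a triple one at $(0,\tau)$. Until then the five zeros keep their order, so the two that reach $0$ come from the singular points $(\pm1,s)$. By Lemma~\ref{global}(c) and \eqref{level}, any curve from $h\neq0$ that meets $\{0\}\times[0,\tau]$ must follow one of these two zeros, and would have been stopped at time $s$. Thus $0$ would belong to the escape zone.

\end{document}
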